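# Average-Reward Inverse Reinforcement Learning without Ergodicity in Õ(1/ε) Policy Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum entropy Inverse Reinforcement Learning (IRL) under the average-reward criterion with a smooth, nonlinear reward model. Wu, Ke and Wu showed that $O(\varepsilon^{-2})$ policy steps reach an $\varepsilon$-stationary reward, provided every policy is ergodic and the Bellman operator contracts the span. We remove both conditions and improve the rate. We assume only a bound on how fast optimal discounted values approach the optimal average reward. Such a bound holds in every finite Markov decision process with bounded rewards, including multichain ones, and it allows general state and action spaces. The objective may then be nonsmooth, so stationarity is measured by its Moreau envelope. With $n$ reward parameters, our method needs $\tilde O(\min\{n\varepsilon^{-1},\varepsilon^{-3/2}\})$ policy steps, and no mixing time enters the bound. Under a mixing condition weaker than span contraction, a single-loop method controls the ordinary gradient in $O(\varepsilon^{-1})$ steps for every $n$. This exponent is optimal, and the error floor is quadratic rather than linear in the critic error.

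## 1 Introduction

IRL seeks a reward function that explains the behavior of an expert in a Markov Decision Process (MDP). Many rewards explain the same behavior, and the maximum entropy principle [2] is the usual way to choose among them. It leads to a nested problem, since each candidate reward is judged through its own optimal policy.

Most of the theory concerns discounted or finite-horizon models. Zeng et al. [3] proved a $K^{-1/2}$ rate for a single-loop method. Later work treats linear rewards [4], wide networks [5] and statistical error [6].

Wu, Ke and Wu [1] gave the first finite-time analysis for Average-reward MDPs (AMDPs). After $K$ steps of their Inverse Policy Mirror Descent (IPMD), the policy error and the squared gradient of the objective are $O(K^{-1/2})$, up to a floor that is linear in the critic error. They assume ergodicity and span contraction, and they leave the unichain, multichain and non-contractive cases open. Alkır et al. [7] extend the framework to mean-field games, again under ergodicity and, for kernel rewards, a minorization condition. For the forward problem, policy mirror descent is well understood under mixing [8, 9]. Lee and Ryu [10] treat multichain models with rates that depend on distribution mismatch coefficients.

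We know of no earlier convergence rate for the inverse problem with nonlinear rewards and no ergodicity. The difficulty is that the objective stops being smooth. Its curvature can be exponentially large in a two-state communicating MDP, and it can have kinks in a multichain MDP (Section 5).

### 1.1 Main contributions

A *policy step* is one call to the critic followed by one policy update, as in [1]. The critic error in span is $\varsigma$. The table shows the dependence on $\varepsilon$, $n$ and $\varsigma$ when the function $H$ of Assumption 2.1 grows at most logarithmically.

| Result | Dynamics | Squared norm bounded | Policy steps | Error floor |
|---|---|---|---|---|
| [1] | ergodic, contractive | gradient | $O(\varepsilon^{-2})$ | $O(\varsigma)$ |
| Theorem 4.3(a) | multichain allowed | Moreau gradient | $\tilde O(n\varepsilon^{-1})$ | $\tilde O(\varsigma^2)$ |
| Theorem 4.3(b) | multichain allowed | Moreau gradient | $\tilde O(\varepsilon^{-3/2})$ | $\tilde O(\varsigma^{4/3})$ |
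| Theorem 4.4 | multichain allowed | Moreau gradient | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\varsigma^2)$ |
| Theorem 4.6 | mixing | gradient | $O(\varepsilon^{-1})$ | $O(\varsigma^2)$ |

**IRL without ergodicity.** Our main result, Theorem 4.3, covers the cases left open in [1] at a faster rate. Its bounds have no explicit dependence on the size of the state or action space.

**Single-loop methods.** One policy step and one sample per reward update already attain the rate of [1], up to logarithms, without mixing. Under mixing, the same loop with mini-batches improves both bounds of [1] from $K^{-1/2}$ to $K^{-1}$.

**Borrowed tools.** The Moreau criterion and its subgradient analysis are due to Davis and Drusvyatskiy [11]. Proximal steps, smoothing and acceleration were combined in [12]. Our inner solvers adapt [13, 14] and [15, 16]. Discounted approximation [17], increasing discount factors [18] and the local quadratic convergence of soft policy iteration [19, 20] are also known. We prove the versions we need, which must tolerate critic errors and state-dependent average rewards.

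## 2 Background and problem setting

### 2.1 Average-reward Markov decision processes

The state space $\mathcal S$ and action space $\mathcal A$ are standard Borel, $P$ is the transition kernel, and the reward $r$ is bounded. All functions are measurable, and $\operatorname{sp}(f)=\sup f-\inf f$.

Fix a probability measure $\mu$ on $\mathcal A$, uniform when $\mathcal A$ is finite. Policies are stationary, have $\sup_s\mathrm{KL}(\pi(\cdot|s)\|\mu)<\infty$, and are identified with their densities with respect to $\mu$. We write $Pf(s,a)=\int f\,dP(\cdot|s,a)$, $\pi Q(s)=\int Q(s,a)\,\pi(da|s)$ and $P_\pi=\pi P$. The policy with density proportional to $e^{Q(s,\cdot)}$ is $\mathrm{Gibbs}(Q)$.

The regularized reward and its long-run averages are
$$r^\pi=\pi r-\mathrm{KL}(\pi\|\mu),\qquad \rho^\pi=\liminf_{T\to\infty}\frac1T\sum_{t<T}P_\pi^tr^\pi,\qquad \rho^*=\sup_\pi\rho^\pi .$$
All three are functions of the state.

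For a horizon $N\ge1$, put $\gamma=1-1/N$, $V_N^\pi=\sum_{t\ge0}\gamma^tP_\pi^tr^\pi$ and $Q^\pi_N=r+\gamma PV_N^\pi$. The optimal value $V_N^*$ is the fixed point of the monotone contraction $\mathcal T_NV=\log\int e^{r+\gamma PV}d\mu$. It is attained by $\pi_N^*=\mathrm{Gibbs}(r+\gamma PV_N^*)$. The *gap* of a policy is $b_N(\pi)=\|V_N^*-V_N^\pi\|_\infty$.

**Assumption 2.1.** There is a known nondecreasing function $H(N)=o(N)$ such that $H(1)\ge\max\{1,\operatorname{sp}(\rho^*)\}$ and
$$\|V_N^*-N\rho^*\|_\infty\le H(N)\qquad\text{for all }N\ge1 .$$

**Proposition 2.2.**

(a) Suppose that the Bellman equation
$$\rho+h=\log\int e^{r+Ph}d\mu \tag{1}$$
has a solution with $\rho$ constant and $h$ bounded. Then $\rho^*=\rho$ and $\|V_N^*-N\rho\|_\infty\le\operatorname{sp}(h)$. So Assumption 2.1 holds with $H=\max\{1,\operatorname{sp}(h)\}$.

(b) In every finite MDP with $\|r\|_\infty\le R$, Assumption 2.1 holds with $H(N)=C(1+R+\log N)$, where $C$ depends only on $(\mathcal S,\mathcal A,P)$. If the MDP is communicating with diameter $D$, then (a) applies with $\operatorname{sp}(h)\le2D(R+\log|\mathcal A|)$.

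The proof is in Appendix A.1.

### 2.2 Inverse Reinforcement Learning

Let $d^E$ be the expert's state-action distribution and $\kappa_0$ an initial distribution. Rewards $r_\theta$ are indexed by a closed convex set $\Theta\subseteq\mathbb R^n$ with nonempty interior. The dual maximum entropy problem is
$$\min_{\theta\in\Theta}\ L(\theta):=\mathbb E_{\kappa_0}[\rho_\theta^*]-\mathbb E_{d^E}[r_\theta].$$
In the ergodic case this is, up to a constant, the Lagrangian dual function of [1] with cost $-r_\theta$. Its gradient is the one analyzed there.

**Assumption 2.3.** Each $r_\theta$ is bounded. There are $G,\ell>0$ such that, for every $(s,a)$, the map $\theta\mapsto\nabla r_\theta(s,a)$ has norm at most $G$ and is $(\ell/2)$-Lipschitz. A number $\Delta>0$ satisfies $L(\theta_0)-\inf_\Theta L\le\Delta$.

Lemma 4.1 will show that $L+\frac\ell2\|\cdot\|^2$ is convex. Following [11], define
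$$\hat\theta=\arg\min_{x\in\Theta}\{L(x)+\ell\|x-\theta\|^2\},\qquad \mathcal G(\theta)=2\ell(\theta-\hat\theta).$$
The vector $\mathcal G(\theta)$ is the gradient of the Moreau envelope. It is also a subgradient of the constrained objective at $\hat\theta$. A small $\mathcal G(\theta)$ therefore places $\theta$ close to a nearly stationary point.

## 3 Soft Policy Iteration for AMDPs

As in [1], policy evaluation is an oracle.

**Assumption 3.1.** Given a reward, a policy $\pi$ and a horizon $N$, the critic returns $\hat Q$ with $\operatorname{sp}(\hat Q-Q_N^\pi)\le\varsigma$.

Up to a constant, $Q_N^\pi$ is the differential $Q$-function of the MDP that restarts with probability $1/N$ at each step. If independent calls only have mean-square error $\nu^2$, as in [1], the median device of [24] gives $\varsigma=6\nu$ with probability $1-p$ from $O(\log(1/p))$ calls.

A policy step replaces $\pi$ by $\pi^+=\mathrm{Gibbs}(\hat Q)$. This is policy mirror descent with an infinite step size.

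**Lemma 3.2.** If $b_N(\pi)\le b$, then
$$b_N(\pi^+)\le b-\tfrac12(1-e^{-2b})+\tfrac14N\varsigma^2 .$$

**Lemma 3.3.** Under Assumption 2.1, $b_{2N}(\pi)\le15H(2N)+6b_N(\pi)$ for every policy $\pi$ and every $N\ge2$.

Doubling the horizon thus creates a gap of order $H$, and $O(H)$ policy steps remove it.

> **Algorithm 1: Soft policy iteration with horizon doubling**
>
> Input: $r$, $N=2^J\ge2$, $H=H(N)$ and an integer $k\ge0$.
> 1. Set $\pi=\mathrm{Gibbs}(r)$.
> 2. For $j=1,\dots,J$, take $\lceil72H\rceil$ policy steps at horizon $2^j$.
> 3. Take $k$ more policy steps at horizon $N$, and return $\pi$.

**Proposition 3.4.** Suppose that Assumptions 2.1 and 3.1 hold and $N\varsigma^2\le1/4$. The output of Algorithm 1 satisfies
$$b_N(\pi)\le\min\{\tfrac12,\ 2^{-k-1}+\tfrac12N\varsigma^2\}.$$
If $\rho^*$ is constant, then also $\rho^\pi\ge\rho^*-2H/N$.

The proofs are in Appendices A.2 and A.3.

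## 4 Proximal Inverse Policy Iteration for IRL

Let $d_N^\pi$ be the normalized discounted state-action distribution of $\pi$ started from $\kappa_0$. Define
$$F^\pi(\theta)=\tfrac1N\mathbb E_{\kappa_0}[V^\pi_{N,\theta}]-\mathbb E_{d^E}[r_\theta],\qquad L_N=\sup_\pi F^\pi .$$
Then $\nabla F^\pi(\theta)=\mathbb E_{d_N^\pi}[\nabla r_\theta]-\mathbb E_{d^E}[\nabla r_\theta]$. Let $g(\theta;\pi)$ be its empirical version from $B$ independent samples of each distribution. This estimate is unbiased, has norm at most $2G$, and has variance at most $\sigma^2:=2G^2/B$.

**Lemma 4.1.** Suppose that Assumption 2.3 holds, and that Assumption 2.1 holds for all $r_\theta$ with a common $H$. Then each $F^\pi$ is $\ell$-smooth and $|L-L_N|\le H(N)/N$. Both $L$ and $L_N$ are $2G$-Lipschitz and become convex after adding $\frac\ell2\|\cdot\|^2$.

The next lemma replaces the smoothness that ergodicity would provide.

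**Lemma 4.2.** Under Assumption 2.3, let $b_N(\pi)\le N\delta$ for the reward $r_y$. Then $L_N(y)\le F^\pi(y)+\delta$, and for all $x\in\Theta$,
$$F^\pi(x)\le L_N(x)\le F^\pi(x)+NG^2\|x-y\|^2+2\delta .$$

The upward curvature of $L_N$ can grow with $N$, but its downward curvature cannot. We therefore take proximal steps whose weight is independent of $N$, and solve each convex subproblem by a method that depends only mildly on upward curvature.

> **Algorithm 2: Proximal Inverse Policy Iteration**
>
> Input: $\theta_0,N,T,m,B$.
>
> In round $t$, a *query* at $y$ runs Algorithm 1 on $r_y$ with $k=\lceil\log_2m\rceil$, obtains $\pi$, and returns $g(y;\pi)+2\ell(y-\theta_t)$.
>
> For $t=0,\dots,T-1$, compute $\theta_{t+1}$ by one of two options.
>
> **(a) Cutting planes.** Let $X_0=\{x\in\Theta:\|x-\theta_t\|\le2G/\ell\}$. For $i=1,\dots,m$, query the centroid $y_i$ of $X_{i-1}$ to get $\hat g_i$, and set $X_i=\{x\in X_{i-1}:\langle\hat g_i,x-y_i\rangle\le0\}$. Stop early if $\hat g_i=0$. Choose a probability vector $\lambda$ minimizing $\max_{x\in X_0}\sum_i\lambda_i\langle\hat g_i,y_i-x\rangle$. Set $\theta_{t+1}=\sum_i\lambda_iy_i$.
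>
> **(b) Acceleration.** Let $\Lambda=3\ell+2NG^2$, $a_i=2/(i+1)$, $\eta_i=i/(4\Lambda)$ and $x_0=z_0=\theta_t$. For $i=1,\dots,m$, query $y_i=(1-a_i)x_{i-1}+a_iz_{i-1}$ to get $\hat g_i$, then set $z_i=\mathrm{Proj}_\Theta(z_{i-1}-\eta_i\hat g_i)$ and $x_i=(1-a_i)x_{i-1}+a_iz_i$. Set $\theta_{t+1}=x_m$.
>
> Return $\theta$ drawn uniformly from $\theta_0,\dots,\theta_{T-1}$, and the policy $\pi$ that Algorithm 1 gives for $r_\theta$.

**Theorem 4.3 (Main theorem).** Suppose that Assumptions 2.3 and 3.1 hold, and that Assumption 2.1 holds for all $r_\theta$ with a common $H(\cdot)$. Let $0<\varepsilon\le\ell\min\{1,\Delta\}$. Let $N$ be the least power of two with $N\ge192\,\ell H(N)/\varepsilon$. Put $H=H(N)$ and $T=\lceil64\ell\Delta/\varepsilon\rceil$, and suppose $N\varsigma^2\le1/4$.

(a) For cutting planes, take $m=\lceil3n\log(2+1536G^2/\varepsilon)\rceil$ and $B=\lceil640G^2(1+\log m)/\varepsilon\rceil$.

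(b) For acceleration, take $m=\lceil4\sqrt{\Lambda/\ell}\,\rceil$ and $B=\lceil800G^2/(m\varepsilon)\rceil$, and suppose also that $\varsigma^2\le\varepsilon/(64\ell m)$.

In both cases the output of Algorithm 2 satisfies
$$\mathbb E\|\mathcal G(\theta)\|^2\le\varepsilon,\qquad V_{N,\theta}^\pi/N\ge\rho_\theta^*-\varepsilon/\ell .$$
If $\rho^*_\theta$ is constant, then also $\rho_\theta^\pi\ge\rho_\theta^*-\varepsilon/\ell$. The total number of policy steps is $O(TmH\log(Nm))$, that is,
$$\text{(a)}\quad\tilde O\Big(\frac{nH\ell\Delta}{\varepsilon}\Big),\qquad\qquad\text{(b)}\quad\tilde O\Big(\frac{H\ell\Delta}{\varepsilon}\Big(1+G\sqrt{H/\varepsilon}\Big)\Big).$$

The proofs are in Appendices A.4 and A.5.

**Remark.** By Proposition 2.2, the theorem applies to every finite MDP with uniformly bounded rewards, with $H=O(\log(1/\varepsilon))$. The count includes all inner policy steps. Option (b) uses $O(T(m+G^2/\varepsilon))$ gradient samples, which is then $O(\varepsilon^{-2})$. This is the order that IPMD uses with one sample per step.

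### 4.1 Single-loop algorithm

The next algorithm keeps the critic, actor and dual steps of IPMD in one loop.

> **Algorithm 3: Single-loop Inverse Policy Iteration**
>
> Input: $\theta_0,\pi_0,N,\alpha,B$. For $k=0,\dots,K-1$:
> 1. Take one policy step from $\pi_k$ with reward $r_{\theta_k}$ to get $\pi_{k+1}$.
> 2. Set $g_k=g(\theta_k;\pi_{k+1})$ and $\theta_{k+1}=\mathrm{Proj}_\Theta(\theta_k-\alpha g_k)$.

**Theorem 4.4.** Suppose that Assumptions 2.1, 2.3 and 3.1 hold as in Theorem 4.3. Let $N\ge2$ be a power of two with $N\varsigma^2\le1/4$. Obtain $\pi_0$ from Algorithm 1 for $r_{\theta_0}$, and take $B=1$ and $\alpha=1/(24NG^2)$. Then $b_N(\pi_{k+1})\le1/2$ for the reward $r_{\theta_k}$ at every $k$, and
$$\frac1K\sum_{k<K}\mathbb E\|\mathcal G(\theta_k)\|^2\le\frac{48NG^2\Delta}{K}+\frac{11\ell H(N)}N .$$

The proof is in Appendix A.6. For logarithmic $H$, taking $N\asymp\sqrt K$ gives $\tilde O(K^{-1/2})$.

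We now return to the two error measures of [1]. Call a policy *$\tau$-mixing* if, for each bounded $f$, the equation $u-P_\pi u=f-c$ has a solution with $c$ constant and $\operatorname{sp}(u)\le\tau\operatorname{sp}(f)$. Periodic chains are allowed.

For such a policy the Cesàro averages of $P_\pi^tf$ are within $\tau\operatorname{sp}(f)/T$ of $c$. Hence the invariant law exists and is unique, and $u$ is unique up to a constant. We can then take $N=\infty$. Here $Q_\infty^\pi=r+Ph^\pi$, where $h^\pi$ is the solution for $f=r^\pi$, and $d_\infty^\pi$ is the stationary state-action distribution.

**Assumption 4.5.** We have $\Theta=\mathbb R^n$, and (1) has a bounded solution $(\rho_\theta,h_\theta)$ for each $r_\theta$. Put $\bar b=\sup_\theta\{\operatorname{sp}(r_\theta)+2\operatorname{sp}(h_\theta)\}\in[0,\infty]$. For some $\tau\ge1$, every policy whose $\|\log\pi\|_\infty$ is finite and at most $\bar b$ is $\tau$-mixing.

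Span contraction of policy evaluation by a factor $\gamma_0<1$, as in [1], gives $\operatorname{sp}(Pf)\le\gamma_0\operatorname{sp}(f)$. This implies Assumption 4.5 with $\tau=1/(1-\gamma_0)$. The assumption also holds in every finite communicating MDP with uniformly bounded rewards. There $\bar b<\infty$, so the relevant policies give a compact set of irreducible chains.

Write $\pi_\theta=\mathrm{Gibbs}(r_\theta+Ph_\theta)$, $\beta=\ell+4\tau^2G^2$ and
$$\omega(\pi,\pi')=\sup_s\operatorname{sp}\big(\log\pi(\cdot|s)-\log\pi'(\cdot|s)\big).$$

**Theorem 4.6.** Suppose that Assumptions 2.3, 3.1 and 4.5 hold, with $\varsigma\le1/(4\tau)$ and $\omega(\pi_0,\pi_{\theta_0})\le1/\tau$. Then $L$ is $\beta$-smooth. Algorithm 3 with $N=\infty$ and $\alpha=\min\{1/(4\beta),\sqrt{\Delta/(\beta\sigma^2K)}\}$ satisfies
$$\frac1K\sum_{k<K}\mathbb E\|\log\pi_{k+1}-\log\pi_{\theta_k}\|_\infty\le\frac{2+16\tau\Delta}{K}+2\varsigma,$$
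$$\frac1K\sum_{k<K}\mathbb E\|\nabla L(\theta_k)\|^2\le\frac{8\beta\Delta+G^2}{K}+4\sigma\sqrt{\frac{\beta\Delta}K}+6\tau^2G^2\varsigma^2 .$$
With $H_0=\max\{1,\operatorname{sp}(h_{\theta_0})\}$, Algorithm 1 supplies such a $\pi_0$ in $O(H_0\log(2\tau H_0))$ steps whose critic errors satisfy $\varsigma^2\le1/(128\tau^3H_0)$.

**Remark.** The policy bound is $O(1/K)$ even for $B=1$. With $B\asymp G^2/\varepsilon$, both bounds come within $\varepsilon$ of their floors after $O(1/\varepsilon)$ steps. The factor $\sqrt{|\mathcal S||\mathcal A|}$ in the floor of [1] does not appear.

When $\tau$ is very large, exact oracles reduce its cost to logarithms.

**Corollary 4.7.** In Theorem 4.3, suppose also that Assumption 4.5 holds, $H$ is constant, $\varsigma=0$ and expectations are exact. One further round of option (a) gives $\theta'$ with $\mathbb E\|\nabla L(\theta')\|^2\le4\varepsilon$. It takes $O(nH\log^2\Xi)$ policy steps, where $\Xi=2+\beta^2(\ell H+G^2)/(\ell^2\varepsilon)$.

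The proofs are in Appendices A.7 and A.8.

## 5 Examples

**Exponential curvature.** Take states $s=\pm1$ and $|\theta|\le1$. One action stays and earns $s\theta$. The other switches state and earns $-c$, where $c\ge1$. Equation (1) is a $2\times2$ eigenvalue problem, and
$$\rho_\theta^*=\log\Big(\cosh\theta+\sqrt{\sinh^2\theta+e^{-2c}}\Big)-\log2 .$$
Its second derivative at $0$ is $e^c$. The smoothness constant of $L$ is thus exponential in $c$, whereas Theorem 4.3 applies with $H=O(c)$.

**A kink.** Let the initial state offer a choice between two absorbing states with rewards $\theta$ and $-\theta$, and let the expert occupy them equally. Then $L(\theta)=|\theta|$. No point has a small gradient, so the criterion of [1] must be relaxed in multichain models.

**Optimality of the exponent in Theorem 4.6.** Carmon et al. [23] show that deterministic first-order methods need $\Omega(\ell\Delta/\varepsilon)$ evaluations to find $\|\nabla f\|^2\le4\varepsilon$ in high dimension. Their hard functions are $(\ell/2)$-smooth, have initial gap at most $\Delta$, and satisfy $\|\nabla f\|=O(\sqrt{\ell\Delta})$.

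Shift such an $f$ to be nonnegative. Take one state, two actions with rewards $0$ and $f(\theta)$, and an expert who plays the first action. Then $\tau=1$ and $L=\log((1+e^f)/2)$. The initial gap of $L$ is at most $\Delta$, and $\|\nabla L\|\ge\|\nabla f\|/2$. So a deterministic method that sees rewards only through their values and gradients needs $\Omega(1/\varepsilon)$ parameter queries, even with exact oracles.

## 6 Discussion

Average-reward IRL needs neither ergodicity nor span contraction, and $\tilde O(n/\varepsilon)$ policy steps suffice in every finite MDP with bounded rewards.

The results have several limits.

- As in [1], we count policy steps and not the cost of the critic. At horizon $N$ that cost can grow with $N$, and a sample from $d_N^\pi$ takes about $N$ transitions.
- The critic must be accurate enough to meet the stated thresholds.
- Exact centroids are expensive, although computing them needs no access to the MDP.
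- When $\rho^*_\theta$ depends on the state, the reward guarantee concerns the true average-reward objective, but the returned policy is certified only at horizon $N$.

We do not know whether $\tilde O(1/\varepsilon)$ is possible without both mixing and the factor $n$.

## References

[1] F. Wu, J. Ke, A. Wu. Inverse reinforcement learning with the average reward criterion. arXiv:2305.14608, 2023.

[2] B. Ziebart, J. A. Bagnell, A. Dey. Modeling interaction via the principle of maximum causal entropy. ICML, 2010.

[3] S. Zeng, C. Li, A. Garcia, M. Hong. Maximum-likelihood inverse reinforcement learning with finite-time guarantees. arXiv:2210.01808, 2022.

[4] T. Renard, A. Schlaginhaufen, T. Ni, M. Kamgarpour. Convergence of a model-free entropy-regularized inverse reinforcement learning algorithm. arXiv:2403.16829, 2024.

[5] R. Zhang, S. Zeng, C. Li, A. Garcia, M. Hong. Understanding inverse reinforcement learning under overparameterization. arXiv:2503.17865, 2025.

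[6] A. Schlaginhaufen, M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

[7] Ş. K. Alkır, N. Saldı, B. Anahtarcı, C. D. Karıksız. Maximum entropy inverse reinforcement learning for mean-field games with average reward. arXiv:2606.16759, 2026.

[8] T. Li, F. Wu, G. Lan. Stochastic first-order methods for average-reward Markov decision processes. arXiv:2205.05800, 2022.

[9] E. Arda, A. Eryilmaz. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117, 2026.

[10] J. Lee, E. K. Ryu. Policy gradient algorithms in average-reward multichain MDPs. arXiv:2602.18003, 2026.

[11] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[12] D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. Math. Program., 2019.

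[13] G. Lan. An optimal method for stochastic composite optimization. Math. Program., 2012.

[14] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Math. Program., 2014.

[15] A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.

[16] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., 1960.

[17] M. Zurek, Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. arXiv:2403.11477, 2024.

[18] A. Hordijk, H. Tijms. A modified form of the iterative method of dynamic programming. Ann. Statist., 1975.

[19] S. Cen, C. Cheng, Y. Chen, Y. Wei, Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. Oper. Res., 2022.

[20] J. Liu, W. Li, K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

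[21] A. Moulin, G. Neu. Optimistic planning by regularized dynamic programming. ICML, 2023.

[22] L. de Alfaro. Formal Verification of Probabilistic Systems. PhD thesis, Stanford, 1997.

[23] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[24] A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

## Appendix A

We use two standard facts. First, if $q\propto pe^\xi$ are probability measures and $\operatorname{sp}(\xi)\le x$, then
$$\mathrm{KL}(q\|p)\le\frac{x^2}8,\qquad\mathbb E_p\frac pq\le e^{x^2/4},\qquad\|q-p\|_1\le\frac x2,\qquad\Big|\log\frac qp\Big|\le x. \tag{2}$$
Indeed, $\chi(t)=\log\mathbb E_pe^{t\xi}$ has $\chi''\le x^2/4$. The first two quantities equal $\int_0^1t\chi''(t)\,dt$ and $e^{\chi(1)+\chi(-1)}$. The third bound follows by Pinsker's inequality, and the last holds because $\inf\xi\le\chi(1)\le\sup\xi$.

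Second, the identity $r^\pi+\gamma P_\pi V_N^*=V_N^*-\mathrm{KL}(\pi\|\pi_N^*)$ gives
$$(I-\gamma P_\pi)(V_N^*-V_N^\pi)=\mathrm{KL}(\pi\|\pi_N^*). \tag{3}$$

### A.1 Proof of Proposition 2.2

(a) Every policy has $r^\pi+P_\pi h\le\rho+h$, with equality for $\mathrm{Gibbs}(r+Ph)$. Averaging along trajectories gives $\rho^*=\rho$. Normalize $\inf h=0$. Then $\mathcal T_N(h+N\rho)\le h+N\rho$, so $V_N^*\le N\rho+\operatorname{sp}(h)$. Normalizing $\sup h=0$ gives the lower bound in the same way.

(b) Put $R'=R+\log|\mathcal A|$, so that $|r^\pi|\le R'$. An *end component* is a set of states, each with a nonempty set of actions, that is closed and strongly connected under those actions. The maximal end components $C_i$ are disjoint. Call a state-action pair *internal* if it belongs to one of them, and an *exit* otherwise.

*Inside a component.* There is $D$, depending only on the dynamics, such that any state of $C_i$ is reached from any other in expected time at most $D$ by a deterministic internal policy. Let $W$ be the optimal discounted value on $C_i$ when only internal actions are allowed. Following such a policy from $s$ to $s'$ and using $W\le NR'$ gives $W(s)\ge W(s')-2R'D$.

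Take a subsequential limit of $(\min W/N,\ W-\min W)$ as $N\to\infty$. This gives $|\rho_i|\le R'$ and $0\le h\le\bar h:=2R'D$ with
$$e^{\rho_i+h(s)}=\frac1{|\mathcal A|}\sum_{a\text{ internal}}e^{r(s,a)+Ph(s,a)},\qquad s\in C_i. \tag{4}$$
In a communicating MDP all pairs are internal to one component, which proves the last claim. In general, set $h=0$ outside the components.

*Between components.* Collapse each $C_i$ to one state. Its actions are the exits of $C_i$ and a stopping action with payoff $\rho_i$. By maximality, the collapsed MDP has no end component before stopping [22]. So every policy stops, after an expected number of exits at most some $U$ that depends only on the dynamics.

Let $v$ be the maximal expected payoff and $u$ the maximal expected number of exits, both viewed as functions on $\mathcal S$. Then $|v|\le R'$, $0\le u\le U$ and $v\ge\rho_i$ on $C_i$. Internal pairs satisfy $Pv=v$ and $Pu=u$. Exits satisfy $Pv\le v$ and $Pu\le u-1$.

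*Upper bound.* Let $\lambda=2R'+\bar h+\log N$ and $\bar W=Nv+h+\lambda u+1$. Separating internal actions from exits and using (4),
$$\mathcal T_N\bar W\le(N-1)v+\lambda u+\gamma+\log\big(e^{v+h}+e^{R'+\bar h-\lambda}\big).$$
The second exponential is at most $e^{v+h}/N$, and $\gamma+\log(1+1/N)\le1$. Hence $\mathcal T_N\bar W\le\bar W$, and
$$V_N^*\le Nv+\bar h+\lambda U+1 .$$

*Lower bound.* Lift an optimal deterministic stationary policy of the collapsed MDP to a policy $\pi$. In a component where it stops, use the Gibbs policy of (4). In any other component, move deterministically to the chosen exit and take it. Outside the components, keep its action.

Then $P_\pi v=v$, and a stopping component is entered in expected time at most $U(D+1)$. In such a component, $r^\pi-v=h-P_\pi h$. So all partial sums of $P_\pi^tr^\pi-v$ are bounded in absolute value by $C'=2R'U(D+1)+\bar h$. It follows that $\rho^\pi=v$ and, by Abel summation, $V_N^\pi\ge Nv-C'$.

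Finally, every policy $\pi'$ has $\rho^{\pi'}\le\liminf_NV_N^{\pi'}/N\le v$. Thus $\rho^*=v$, and the two bounds prove (b). ∎

### A.2 Proof of Lemma 3.2

Let $w=V_N^*-V_N^\pi\in[0,b]$ and
$$\psi(x)=x-\tfrac12e^{-2b}(e^{2x}-1).$$
The function $\psi$ is concave and nondecreasing on $[0,b]$, and $\psi(0)=0$.

Fix a state $s$. Put $x(a)=\gamma Pw(s,a)$, $z=-\log\mathbb E_{\pi_N^*}e^{-x}$ and $p=\pi_N^*e^{z-x}$. By (3),
$$w(s)=\mathrm{KL}(\pi\|\pi_N^*)+\mathbb E_\pi x=\mathrm{KL}(\pi\|p)+z,$$
so $0\le z\le w(s)$.

Since $p=\mathrm{Gibbs}(Q_N^\pi)(\cdot|s)$, the distribution $q=\pi^+(\cdot|s)$ is a tilt of $p$ by a function of span at most $\varsigma$. By Cauchy–Schwarz and (2),
$$e^{2z}=(\mathbb E_pe^x)^2\le\mathbb E_p[p/q]\ \mathbb E_qe^{2x}\le e^{\varsigma^2/4}\,\mathbb E_qe^{2x}.$$
Hence $\mathbb E_qe^{2x}\ge e^{2z}(1-\varsigma^2/4)$, and
$$\begin{aligned}\mathrm{KL}(q\|\pi_N^*)+\mathbb E_q\psi(x)&=\mathrm{KL}(q\|p)+z-\tfrac12e^{-2b}(\mathbb E_qe^{2x}-1)\\&\le\psi(z)+\varsigma^2/4\le\psi(w(s))+\varsigma^2/4 .\end{aligned}$$

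Concavity and $\psi(0)=0$ give $\gamma P[\psi(w)]\le\psi(x)$. Therefore
$$\mathrm{KL}(\pi^+\|\pi_N^*)\le(I-\gamma P_{\pi^+})\psi(w)+\varsigma^2/4 .$$
Apply the positive operator $(I-\gamma P_{\pi^+})^{-1}$ and use (3). This gives $V_N^*-V_N^{\pi^+}\le\psi(b)+N\varsigma^2/4$. ∎

### A.3 Proofs of Lemma 3.3 and Proposition 3.4

*Lemma 3.3.* Let $Z=I-P_\pi$ and $R_N=(I+(N-1)Z)^{-1}$. These are commuting Markov operators, and $v_N:=V_N^\pi/N=R_Nr^\pi$. The resolvent identity gives
$$R_{2N}-R_N=-NZR_{2N}R_N,\qquad R_N-R_{N/2}=-\tfrac N2ZR_NR_{N/2}.$$
Hence $v_{2N}-v_N=2M(v_N-v_{N/2})$, where
$$M=R_{2N}R_{N/2}^{-1}=tI+(1-t)R_{2N},\qquad t=\frac{N/2-1}{2N-1}\in[0,1).$$
So $M$ is a Markov operator.

Write $H=H(2N)$ and $b=b_N(\pi)$. Then $v_N\ge\rho^*-(H+b)/N$ and $v_{N/2}\le\rho^*+2H/N$. Thus $v_N-v_{N/2}\ge-(3H+b)/N$, a constant even when $\rho^*$ is not. It follows that $v_{2N}\ge\rho^*-(7H+3b)/N$. Comparing with $V_{2N}^*\le2N\rho^*+H$ proves the lemma. ∎

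*Proposition 3.4.* At every horizon used, the error term of Lemma 3.2 is at most $1/16$. Since $\frac12(1-e^{-1})-\frac1{16}>\frac14$, a gap of at least $1/2$ falls by at least $1/4$ in one step. A gap $b\le1/2$ becomes at most
$$b^2+N\varsigma^2/4\le b/2+N\varsigma^2/4\le1/2. \tag{5}$$
So $\lceil72H\rceil$ steps take any gap of at most $18H$ to at most $1/2$.

The initial policy has $r^\pi=V_1^*$, and every policy $\pi'$ has $r^{\pi'}\le V_1^*$. The initial gap at horizon 2 is therefore at most $2\operatorname{sp}(V_1^*)\le6H$. By Lemma 3.3, each later horizon starts with a gap of at most $15H+3\le18H$. Induction and $k$ applications of (5) give the first claim.

Finally, $r^\pi=(I-P_\pi)V_N^\pi+P_\pi V_N^\pi/N$. Averaging gives $\rho^\pi\ge\inf V_N^\pi/N$, which proves the second claim. ∎

### A.4 Proofs of Lemmas 4.1 and 4.2

*Lemma 4.1.* The formula for $\nabla F^\pi$ shows that $F^\pi$ is $2G$-Lipschitz and $\ell$-smooth. In particular, $F^\pi+\frac\ell2\|\cdot\|^2$ is convex. The Lipschitz bound and this convexity pass to the supremum $L_N$. Assumption 2.1 gives $|L-L_N|\le H(N)/N\to0$, so they also pass to $L$. ∎

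*Lemma 4.2.* Only the last inequality needs proof. Let $\pi^*$ be optimal for $r_y$ at horizon $N$. For any policy $\pi'$, put $\delta'=L_N(y)-F^{\pi'}(y)$.

Run a trajectory from $\kappa_0$ and stop it after each action with probability $1/N$. By the chain rule and (3), the relative entropy between its laws under $\pi'$ and $\pi^*$ is $N\delta'$. Its last pair has law $d_N^{\pi'}$ or $d_N^{\pi^*}$, respectively. Data processing and Pinsker's inequality give (compare [21])
$$\|d_N^{\pi'}-d_N^{\pi^*}\|_1\le\sqrt{2N\delta'} .$$

Let $c=G\|x-y\|\ge\|r_x-r_y\|_\infty$. Applying the last bound to both $\pi'$ and $\pi$,
$$\begin{aligned}F^{\pi'}(x)-F^\pi(x)&=F^{\pi'}(y)-F^\pi(y)+\int(r_x-r_y)\,d(d_N^{\pi'}-d_N^\pi)\\&\le\delta-\delta'+c\sqrt{2N\delta'}+c\sqrt{2N\delta}\ \le\ 2\delta+Nc^2 .\end{aligned}$$
Take the supremum over $\pi'$. ∎

### A.5 Proof of Theorem 4.3

Fix a round and condition on $\theta_t$. Put $u=\hat\theta_t$ and $f(x)=L_N(x)+\ell\|x-\theta_t\|^2$. For each option we will prove
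$$\mathbb Ef(\theta_{t+1})-f(u)\le\frac\ell4\|u-\theta_t\|^2+\frac1N+\frac{\varepsilon}{32\ell}. \tag{6}$$

**Outer loop.** The function that defines $u$ is $\ell$-strongly convex, so
$$L(u)+\tfrac{3\ell}2\|u-\theta_t\|^2\le L(\theta_t). \tag{7}$$
Combining (6), (7) and $|L-L_N|\le H/N$ gives
$$\mathbb EL(\theta_{t+1})\le L(\theta_t)-\frac{\|\mathcal G(\theta_t)\|^2}{16\ell}+\frac{3H}N+\frac\varepsilon{32\ell}.$$
Summing over $t$ yields
$$\mathbb E\|\mathcal G(\theta)\|^2\le\frac{16\ell\Delta}T+\frac{48\ell H}N+\frac\varepsilon2\le\varepsilon .$$
The policy guarantees follow from Proposition 3.4.

Algorithm 1 is called at most $Tm+1$ times, and each call takes $O(H\log(Nm))$ steps. Minimality of $N$ gives $N\le384\ell H/\varepsilon$, so $m=O(1+G\sqrt{H/\varepsilon})$ in option (b). It remains to prove (6).

**One query.** Let $\pi_i$ be the policy computed at $y_i$. Put $f_i=F^{\pi_i}+\ell\|\cdot-\theta_t\|^2$ and $\xi_i=\hat g_i-\nabla f_i(y_i)$. The function $f_i$ is $\ell$-strongly convex and $3\ell$-smooth, and $f_i\le f$. Given the past and $\pi_i$, the noise $\xi_i$ has mean zero and second moment at most $\sigma^2$. By Proposition 3.4, Lemma 4.2 applies with
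$$\delta=\min\Big\{\frac1{2N},\ \frac1{2mN}+\frac{\varsigma^2}2\Big\}.$$

**Option (a).** Strong convexity and Young's inequality give
$$f(u)\ge f_i(y_i)+\langle\hat g_i-\xi_i,u-y_i\rangle+\tfrac\ell2\|u-y_i\|^2\ge f(y_i)-\delta+\langle\hat g_i,u-y_i\rangle-\frac{\|\xi_i\|^2}{2\ell}.$$
By (7) and the Lipschitz bound on $L$, we have $u\in X_0$. Since $f$ is convex,
$$f(\theta_{t+1})-f(u)\le\zeta+\delta+\frac{\max_i\|\xi_i\|^2}{2\ell},$$
where, by the minimax theorem,
$$\zeta=\min_\lambda\max_{x\in X_0}\sum_i\lambda_i\langle\hat g_i,y_i-x\rangle=\max_{x\in X_0}\min_i\langle\hat g_i,y_i-x\rangle .$$

If some $\hat g_i=0$, then $\zeta\le0$. Otherwise we use Grünbaum's theorem [16]: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. With $c=e^{-m/(3n)}$, this gives $\operatorname{vol}X_m<c^n\operatorname{vol}X_0$.

So for each $x\in X_0$, some point $x'\in x+c(X_0-x)\subseteq X_0$ lies outside $X_m$. For some $i$ we then have $\langle\hat g_i,y_i-x'\rangle<0$. Since $\|\hat g_i\|\le6G$ and $\|x'-x\|\le4cG/\ell$,
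$$\zeta\le24cG^2/\ell\le\varepsilon/(64\ell).$$

Changing one of the $B$ sample pairs changes $\|\xi_i\|$ by at most $4G/B$. McDiarmid's inequality gives $\Pr(\|\xi_i\|>\sigma+z)\le e^{-Bz^2/(8G^2)}$. A union bound and integration give
$$\mathbb E\max_i\|\xi_i\|^2\le2\sigma^2+\frac{16G^2(1+\log m)}B\le\frac{20G^2(1+\log m)}B\le\frac\varepsilon{32}.$$
These bounds prove (6).

**Option (b).** Let $l_i$ be the linearization of $f_i$ at $y_i$. By Lemma 4.2,
$$l_i(x)\le f(x)\le l_i(x)+\tfrac\Lambda2\|x-y_i\|^2+2\delta .$$
Put $A_i=\sum_{j\le i}\eta_j=i(i+1)/(8\Lambda)$. Then $a_i=\eta_i/A_i$, $\Lambda A_ia_i^2\le1/2$ and $x_i-y_i=a_i(z_i-z_{i-1})$. Use the upper bound at $x_i$ and the lower bound at $x_{i-1}$ and at $u$:
$$A_if(x_i)\le A_{i-1}f(x_{i-1})+\eta_if(u)+\eta_i\langle\hat g_i-\xi_i,z_i-u\rangle+\tfrac14\|z_i-z_{i-1}\|^2+2A_i\delta .$$
The projection step and Young's inequality give
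$$\eta_i\langle\hat g_i,z_i-u\rangle\le\tfrac12\big(\|z_{i-1}-u\|^2-\|z_i-u\|^2-\|z_i-z_{i-1}\|^2\big),$$
$$-\eta_i\langle\xi_i,z_i-u\rangle\le-\eta_i\langle\xi_i,z_{i-1}-u\rangle+\eta_i^2\|\xi_i\|^2+\tfrac14\|z_i-z_{i-1}\|^2 .$$
The inner product on the right of the last line has mean zero. Sum over $i$, and use $\sum\eta_i^2\le\eta_mA_m$ and $\sum A_i\le mA_m$:
$$\mathbb Ef(x_m)-f(u)\le\frac{4\Lambda}{m^2}\|\theta_t-u\|^2+\frac{m\sigma^2}{4\Lambda}+2m\delta .$$

Since $16\Lambda/\ell\le m^2\le25\Lambda/\ell$, the first coefficient is at most $\ell/4$. The second term is at most $25G^2/(2\ell mB)\le\varepsilon/(64\ell)$. The third is at most $1/N+m\varsigma^2\le1/N+\varepsilon/(64\ell)$. This proves (6). ∎

### A.6 Proof of Theorem 4.4

By the estimates in A.3, one policy step takes a gap of at most $2/3$ to at most $1/2$. A reward update changes the reward uniformly by at most $2\alpha G^2$, so it raises the gap by at most $4N\alpha G^2=1/6$. The first claim follows by induction.

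Let $\Phi(\theta)=L(\hat\theta)+\ell\|\hat\theta-\theta\|^2$, $u=\hat\theta_k$, $F=F^{\pi_{k+1}}$ and $H=H(N)$. Projection is nonexpansive, so
$$\Phi(\theta_{k+1})\le\Phi(\theta_k)+2\ell\alpha\langle g_k,u-\theta_k\rangle+4\ell\alpha^2G^2 .$$
We have $F(u)\le L(u)+H/N$ and $F(\theta_k)\ge L(\theta_k)-3H/(2N)$. Smoothness of $F$ and (7) give
$$\langle\nabla F(\theta_k),u-\theta_k\rangle\le F(u)-F(\theta_k)+\tfrac\ell2\|u-\theta_k\|^2\le-\ell\|u-\theta_k\|^2+\frac{5H}{2N}.$$
Take expectations and sum, using $\Phi(\theta_0)-\inf\Phi\le\Delta$:
$$\frac1K\sum_{k<K}\mathbb E\|\mathcal G(\theta_k)\|^2\le\frac{2\Delta}{\alpha K}+\frac{10\ell H}N+8\ell\alpha G^2 .$$
Substituting $\alpha$ completes the proof. ∎

### A.7 Proof of Theorem 4.6

**Policies near $\pi_\theta$.** Let $x=\omega(\pi,\pi_\theta)$. By (2), $\operatorname{sp}((P_\pi-P_{\pi_\theta})u)\le\frac x2\operatorname{sp}(u)$. If $x\le1/\tau$, a Neumann series on bounded functions modulo constants shows that $\pi$ is $2\tau$-mixing. The function $(I-P_\pi)(h_\theta-h^\pi)$ equals $\mathrm{KL}(\pi\|\pi_\theta)$ plus a constant. So (2) gives
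$$\omega(\pi^+,\pi_\theta)\le\operatorname{sp}(h_\theta-h^\pi)+\varsigma\le\tau x^2/4+\varsigma. \tag{8}$$

Now let $\pi$ be any mixing policy and let $|f(s,a)|\le G$. Solve $u-P_{\pi_\theta}u=\pi_\theta f-c$ and put $q=f+Pu$, so that $\operatorname{sp}(q)\le4\tau G$. Stationarity gives
$$\mathbb E_{d_\infty^\pi}f-\mathbb E_{d_\infty^{\pi_\theta}}f=\mathbb E_{s\sim d_\infty^\pi}[(\pi-\pi_\theta)q].$$
Apply this to $f=\langle\nabla r_\theta,v\rangle$ for unit vectors $v$, and use (2):
$$\big\|\mathbb E_{d_\infty^\pi}\nabla r_\theta-\mathbb E_{d_\infty^{\pi_\theta}}\nabla r_\theta\big\|\le\tau G\,\omega(\pi,\pi_\theta). \tag{9}$$

**Smoothness.** For bounded $Q$ and $Q'$,
$$\log\int e^{Q'}d\mu-\log\int e^Qd\mu=\tilde\pi(Q'-Q),\qquad\tilde\pi=\int_0^1\mathrm{Gibbs}\big((1-t)Q+tQ'\big)\,dt. \tag{10}$$
If both spans are at most $\bar b$, then $\tilde\pi$ is $\tau$-mixing.

Apply (10) to equation (1) at $\theta$ and at $\theta'$. It shows that $(I-P_{\tilde\pi})(h_{\theta'}-h_\theta)$ equals $\tilde\pi(r_{\theta'}-r_\theta)$ plus a constant. Therefore
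$$\omega(\pi_{\theta'},\pi_\theta)\le(1+\tau)\operatorname{sp}(r_{\theta'}-r_\theta)\le4\tau G\|\theta'-\theta\|. \tag{11}$$

By (9) and (11), the field $\Gamma(\theta)=\mathbb E_{d_\infty^{\pi_\theta}}\nabla r_\theta-\mathbb E_{d^E}\nabla r_\theta$ is $\beta$-Lipschitz. Evaluating $\pi_\theta$ under the reward $r_{\theta'}$ gives
$$L(\theta')\ge L(\theta)+\langle\Gamma(\theta),\theta'-\theta\rangle-\tfrac\ell2\|\theta'-\theta\|^2 .$$
The same holds with $\theta$ and $\theta'$ exchanged. Hence $\nabla L=\Gamma$.

**Tracking.** Put $x_k=\omega(\pi_k,\pi_{\theta_k})$ and $y_k=\omega(\pi_{k+1},\pi_{\theta_k})$. If $x_k\le1/\tau$, then (8) and (11) give
$$y_k\le\tau x_k^2/4+\varsigma\le x_k/4+\varsigma,\qquad x_{k+1}\le y_k+4\tau G\alpha\|g_k\| .$$
Since $\varsigma\le1/(4\tau)$, $\|g_k\|\le2G$ and $\alpha\le1/(16\tau^2G^2)$, induction gives $x_k\le1/\tau$ for all $k$.

For a random sequence $z$, write $[z]=(K^{-1}\sum_{k<K}\mathbb E\|z_k\|^2)^{1/2}$. Minkowski's inequality gives
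$$[x]\le\frac1{\tau\sqrt K}+[y]+4\tau G\alpha[g],\qquad[y]\le\frac{[x]}4+\varsigma .$$
Solve these inequalities, square, and use $4\tau^2G^2\le\beta$:
$$[x]^2\le\frac{16}3\Big(\frac1{\tau^2K}+\varsigma^2+4\beta\alpha^2[g]^2\Big),\qquad[y]^2\le\frac13\Big(\frac1{\tau^2K}+16\varsigma^2+4\beta\alpha^2[g]^2\Big). \tag{12}$$

**Gradient bound.** Let $\bar g_k$ be the mean of $g_k$ given the past and $\pi_{k+1}$. Then $[g]^2\le[\bar g]^2+\sigma^2$, and (9) gives $\|\bar g_k-\nabla L(\theta_k)\|\le\tau Gy_k$. Sum the descent inequality for $L$, using $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$:
$$[\nabla L]^2+(1-\beta\alpha)[\bar g]^2\le\frac{2\Delta}{\alpha K}+\beta\alpha\sigma^2+\tau^2G^2[y]^2 .$$
After inserting (12), the coefficient of $[g]^2$ on the right is at most $(\beta\alpha)^2/3$. Since $\beta\alpha\le1/4$,
$$[\nabla L]^2+\tfrac12[\bar g]^2\le E:=\frac{2\Delta}{\alpha K}+2\beta\alpha\sigma^2+\frac{G^2}K+6\tau^2G^2\varsigma^2 .$$
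Substituting $\alpha$ proves the gradient bound.

**Policy bound.** We have $[g]^2\le2E+\sigma^2$ and $\beta\alpha^2\sigma^2\le\Delta/K$. Hence
$$4\beta\alpha^2[g]^2\le2\alpha E+\frac{4\Delta}K\le\frac{12\Delta}K+\frac1{8\tau^2K}+\frac34\varsigma^2 .$$
By (8) and (12),
$$\frac1K\sum_{k<K}\mathbb Ey_k\le\frac\tau4[x]^2+\varsigma\le\frac{2+16\tau\Delta}K+\frac73\tau\varsigma^2+\varsigma .$$
Now use $\tau\varsigma\le1/4$ and the last inequality of (2).

**Initialization.** Let $N$ be the least power of two that is at least $16\tau^2H_0$, and let $k=\lceil\log_2(4\tau)\rceil$. The stated accuracy gives $N\varsigma^2\le1/(4\tau)$ and $\varsigma\le1/(8\tau)$. By Proposition 3.4, the next-to-last policy of Algorithm 1 has gap at most $3/(8\tau)$. So its output $\pi_0$ has $\omega(\pi_0,\pi_N^*)\le1/(2\tau)$.

Write $V=V_N^*$ and $h=h_{\theta_0}$. Proposition 2.2(a) gives $\operatorname{sp}(V)\le2\operatorname{sp}(h)$. By (10), there is a $\tau$-mixing policy $\tilde\pi$ such that $(I-P_{\tilde\pi})(V-h)$ equals $-P_{\tilde\pi}V/N$ plus a constant. Therefore
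$$\omega(\pi_N^*,\pi_{\theta_0})\le(\tau+1)\operatorname{sp}(V)/N\le1/(4\tau).$$
The triangle inequality completes the proof. ∎

### A.8 Proof of Corollary 4.7

Run one round of option (a) centered at the output $\theta$, with horizon $N'$, with $m'$ queries, and with $k=0$ in Algorithm 1. The argument for option (a) in A.5 applies with $\delta=1/(2N')$ and $\xi_i=0$. It shows that the result $\theta'$ minimizes $L+\ell\|\cdot-\theta\|^2$ up to
$$\varepsilon'=\frac{3H}{N'}+\frac{24G^2}{\ell}e^{-m'/(3n)}.$$
Choose $N'=O(\Xi)$ and $m'=O(n\log\Xi)$ so that $\varepsilon'\le\ell\varepsilon/(2\beta^2)$. Strong convexity gives $\|\theta'-\hat\theta\|^2\le\varepsilon/\beta^2$.

By A.7, $L$ is $\beta$-smooth, and $\nabla L(\hat\theta)=\mathcal G(\theta)$. So $\|\nabla L(\theta')\|^2\le2\|\mathcal G(\theta)\|^2+2\varepsilon$. Taking expectations proves the claim. ∎
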